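# How Many Egalitarian Committees Does a Deterministic Forecaster Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The hedge egalitarian committees algorithm of Su (2021) pools $M$ committees drawn from $M$ experts, each shrunk toward equal weights. We ask how far the number of committees can be reduced. We consider deterministic rules that use only past data to choose and mix $k$ equally weighted committees, under squared loss and arbitrary bounded forecast errors. We study the smallest long-run ratio of their loss to that of the best expert or the best fixed committee.

No-regret forecasting is possible if and only if $k\ge M$. With one committee, the optimal ratio is exactly $1+\frac13+\dots+\frac1{2M-1}$ against the best expert and exactly $M$ against the best committee. Against the best expert, we find the optimal ratio up to a factor $1+o(1)$ as $M\to\infty$, uniformly in $k$. It is given by a series over the gaps of a Cantor set, and it tends to one exactly when $k\ge(1-o(1))\log_2M$. Against the best committee, this threshold doubles. We also show by example that the regret bounds stated for the original algorithm fail.

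*Keywords*: Egalitarian Committees, No-Regret Forecasting, Competitive Ratio, Forecast Combination Puzzle, Subset Sums

*JEL Classification*: C44, C53

## 1 Introduction

Simple averages are hard to beat in forecast combination. A common response is to keep the equal weights and let the data decide only who receives them. Mannes, Soll, and Larrick (2014) average a few judges with good records. Diebold and Shin (2019) recommend discarding most forecasters and averaging the rest. Aiolfi and Timmermann (2006) sort forecasts into a few clusters, average within each, and combine the results.

Su (2021) connects this practice with online learning. The hedge egalitarian committees algorithm (HECA) forms one committee of each size $1,\dots,M$ by ridge regression toward equal weights, and pools the committees by exponential weighting. Its aim is a no-regret guarantee that needs no model of the data. Each committee requires its own mixed integer program, and a mixture of $M$ committees is harder to interpret than a single average. It is therefore natural to ask whether fewer committees would do.

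In this paper, we quantify the cost of using $k$ committees. The decision maker may choose the members and the mixing weights afresh in every round, by any deterministic function of past data. We compare the cumulative squared loss with that of the best expert, and with that of the best fixed committee in hindsight. The latter benchmark includes the equal-weight scheme.

We first show that the number $M$ cannot be reduced at all if the regret is to vanish. At the other extreme, we find the exact worst-case cost of selecting one committee and averaging it. Our main result describes the whole transition against the best expert as $M\to\infty$. Its proof rests on an extremal property of geometric progressions: their subset sums asymptotically minimize the mean squared relative error in approximating a log-uniform number. Against the best committee, the ratio is asymptotic to $M/(2^k-1)$ when $2^k=o(M/\ln M)$, and a ratio tending to one requires about $2\log_2M$ committees.

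To our knowledge, these ratios have not been determined before. With unrestricted weights, Kivinen and Warmuth (1999) obtain bounded regret. The phase strategy of Borodin, Linial, and Saks (1992) spreads its weight evenly over a shrinking set. Adapted to our problem, it bounds the ratio of one committee to the best expert by $1+\frac12+\dots+\frac1M$, which is asymptotically twice the true value. Cosson and Massoulié (2024) study metrical task systems with weights restricted to a uniform grid. Our decision maker may use any set of subset sums as a grid, and a nonuniform grid is needed below the threshold. Saad and Blanchard (2023) obtain bounded expected regret against the best expert by averaging two randomly drawn experts. Determinism, which HECA shares with the forecasting procedures in the first paragraph, is thus essential to our lower bounds.

We write $\triangle^M$ for the probability simplex in $\mathbb R^M$, $\mathbf 1$ for the vector of ones, and $\mathbf 1_S$ for the indicator vector of $S$. The positive integers are denoted by $\mathbb N$, and $a\sim b$ means $a/b\to1$.

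Section 2 sets up the problem, and Section 3 states the results. Section 4 returns to HECA, and Section 5 concludes. All proofs are in the appendix.

## 2 Committees, Benchmarks, and Competitive Ratios

There are $M\ge2$ experts. Round $t$ proceeds as follows.

1. The decision maker chooses $w_t\in\triangle^M$ as a deterministic function of the data from earlier rounds.
2. The experts report $f_t\in\mathbb R^M$, and the combined forecast is $w_t^\top f_t$.
3. Nature reveals $y_t$. The experts' errors are $z_t\equiv y_t\mathbf 1-f_t$, and the decision maker loses $(w_t^\top z_t)^2$.

As in HECA, the weights do not depend on the current forecasts. The only assumption on the data is $\|z_t\|_\infty\le1$.

A *committee* is a nonempty set $S\subseteq\{1,\dots,M\}$, with weight vector $u_S\equiv\mathbf 1_S/|S|$. Let $\mathcal W_k$ be the set of convex combinations of at most $k$ such vectors. The committees may overlap and may have any sizes. A *$k$-committee rule* is one that always chooses $w_t\in\mathcal W_k$.

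The benchmark class $\mathcal U$ is either the class $\mathcal E$ of the $M$ vectors $u_{\{i\}}$ or the class $\mathcal C$ of all vectors $u_S$. Put

$$
L_T\equiv\sum_{t=1}^T(w_t^\top z_t)^2,\qquad L_T(\mathcal U)\equiv\min_{u\in\mathcal U}\sum_{t=1}^T(u^\top z_t)^2 .
$$

The *competitive ratio* $\rho_{\mathcal U}(M,k)$ is the infimum of the numbers $\rho\ge 0$ for which some $k$-committee rule and some constant $a$ satisfy $L_T\le\rho L_T(\mathcal U)+a$ for all $T$ and all data. Clearly $\rho_{\mathcal E}\le\rho_{\mathcal C}$.

## 3 Forecasting with a Limited Number of Committees

### 3.1 An Optimal Algorithm

For a distribution $\mu$ on $\mathcal U$, let $Q_\mu\equiv\sum_u\mu(u)uu^\top$. Let $\|w\|_\mu^2$ be the smallest $C$ such that $(w^\top z)^2\le Cz^\top Q_\mu z$ for all $z$. It equals $w^\top Q_\mu^+w$ on the range of $Q_\mu$, where $Q_\mu^+$ is the pseudoinverse, and it is infinite elsewhere.

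> **Algorithm 1.** Fix $\varepsilon\in(0,1)$. In round $t$:
>
> 1. Set $\mu_t(u)\propto\prod_{s<t}\big[1-\varepsilon(u^\top z_s)^2\big]$ for $u\in\mathcal U$.
> 2. Choose $w_t$ to minimize $\|w\|_{\mu_t}^2$ over $\mathcal W_k$.

**Proposition 1.** *For $\mathcal U\in\{\mathcal E,\mathcal C\}$,*

$$
\rho_{\mathcal U}(M,k)=\sup_\mu\inf_{w\in\mathcal W_k}\|w\|_\mu^2 .\tag{1}
$$

*(i) Algorithm 1 guarantees*

$$
L_T\le\rho_{\mathcal U}(M,k)\left[\frac{L_T(\mathcal U)}{1-\varepsilon}+\frac{\ln|\mathcal U|}{\varepsilon}\right].
$$

*(ii) For each $0\le\rho<\rho_{\mathcal U}(M,k)$, there is $\delta>0$ with the following property. Let $\sigma\in(0,1]$. Suppose that a deterministic rule stays within one-norm distance $\delta$ of $\mathcal W_k$ whenever all past errors are at most $\sigma$ in absolute value. Then some sequence with $\|z_t\|_\infty\le\sigma$ gives*

$$
L_T\ge\rho L_T(\mathcal U)+\delta\sigma^2T\quad\text{for all }T.
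$$

The proof combines multiplicative weights (Littlestone and Warmuth, 1994; Freund and Schapire, 1997) with the half-space argument of Blackwell (1956). It is routine, and the work lies in evaluating (1).

### 3.2 One Committee and $M$ Committees

**Theorem 1.** *For every $M\ge2$,*

$$
\rho_{\mathcal E}(M,1)=\sum_{i=1}^M\frac1{2i-1},\qquad\rho_{\mathcal C}(M,1)=M .
$$

*For either benchmark, $\rho_{\mathcal U}(M,k)=1$ if and only if $k\ge M$. If $k\ge M$, some $k$-committee rule has bounded regret $L_T-L_T(\mathcal U)$. If $k<M$, every $k$-committee rule has regret linear in $T$ on some sequence.*

For $k=1$ and $\mathcal U=\mathcal E$, Algorithm 1 requires only a sort. Order the experts by their current weights $p_1\ge\dots\ge p_M$, and average the first $c$, where $c$ minimizes $c^{-2}\sum_{i\le c}1/p_i$. As $\varepsilon\to0$, its ratio approaches the best that any selection method can guarantee.

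### 3.3 Competing with the Best Expert

For $h\ge\ln2$ and a finite, possibly empty, set $I\subset\mathbb N$, define

$$
\tau_I(h)\equiv\frac{1-2e^{-h}}{1+2\sum_{i\in I}\big(e^{ih}-e^{(i-1)h}\big)} .
$$

Let

$$
F(h)\equiv\begin{cases}1,&0<h\le\ln2,\\[1mm] \dfrac{h}{2\sum_I\tau_I(h)},&h>\ln2,\end{cases}
$$

where the sum is over all finite $I\subset\mathbb N$.

**Theorem 2.** *As $M\to\infty$, uniformly in $k\in\mathbb N$,*

$$
\rho_{\mathcal E}(M,k)=(1+o(1))\,F\!\left(\frac{\ln M}{k}\right).
$$

*The function $F$ is continuous, exceeds one for $h>\ln2$, and satisfies $F(h)\sim h/2$ as $h\to\infty$. In particular, $\rho_{\mathcal E}(M,k)\sim(\ln M)/(2k)$ if $k=o(\ln M)$, and $\rho_{\mathcal E}(M,k)\to1$ if and only if $\liminf k/\log_2M\ge1$.*

For example, when $k/\log_2M$ tends to $1/10$, $1/4$, and $1/2$, the limiting ratios are about $3.47$, $1.53$, and $1.08$.

To see where $F$ comes from, suppose that committee $j$ gives weight $g_j$ to each of its members. Every expert's total weight is then a subset sum of $g_1,\dots,g_k$. The hard distributions in (1) have a harmonic profile, a familiar obstacle to approximation by vectors with few distinct entries (compare Bollobás and Nikiforov, 2004). This profile forces the subset sums to cover a multiplicative range of about $M$. A geometric progression with ratio $e^h=M^{1/k}$ spans this range, and for $h>\ln2$ its subset sums approximate a Cantor set. The numbers $\tau_I(h)$ are the relative half-widths of the gaps of that set. The main step of the proof, Lemma 2, shows that no other choice is asymptotically better.

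### 3.4 Competing with the Best Committee

**Theorem 3.** *For all $M\ge2$ and $k\in\mathbb N$,*

$$
\frac{M}{2^k-1}\le\rho_{\mathcal C}(M,k)\le\min_{J\in\mathbb N}\left\{J+\frac{M^{1+1/J}}{2^k-1}\right\}.\tag{2}
$$

*Moreover, the following hold as $M\to\infty$, for each fixed $\delta\in(0,1)$.*

*(i) If $2^k=o(M/\ln M)$, then $\rho_{\mathcal C}(M,k)\sim M/(2^k-1)$.*

*(ii) If $k\ge(1+\delta)\log_2M$, then $\limsup\rho_{\mathcal C}(M,k)\le\lfloor1/\delta\rfloor+1$.*

*(iii) If $k-2\log_2M\to\infty$, then $\rho_{\mathcal C}(M,k)\to1$.*

*(iv) If $k\le(2-\delta)\log_2M$, then $\liminf\rho_{\mathcal C}(M,k)>1$.*

Initially, each additional committee roughly halves the ratio. To leading order, $\log_2M$ committees are needed for a bounded ratio and $2\log_2M$ for a ratio near one. These upper bounds carry no claim of computational efficiency, since Algorithm 1 keeps a weight for each of the $2^M-1$ benchmarks.

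## 4 Implications for HECA

The survey panel in Su (2021) has $M=21$ experts. For a single committee, the optimal worst-case ratio is about $2.504$ against the best expert and $21$ against the best committee. With two and three committees, the latter ratio is still at least $7$ and $3$, respectively. These figures limit what can be guaranteed without assumptions on the data. They are not predictions for that survey.

HECA's committees are shrunk toward equal weights but need not be equally weighted. Our lower bounds nevertheless apply to them.

**Remark 1.** HECA's committee of size $c$ minimizes the sum of squared errors over a window of length $r$ plus $\lambda\|b-\mathbf 1/c\|_2^2$, among $b\in\triangle^M$ with $c$ positive entries. The penalty $\lambda$ comes from a fixed grid with smallest element $\lambda_0>0$. If $b$ has support $S$, the penalty term equals $\lambda\|b-u_S\|_2^2$ plus a constant. If all errors are at most $\sigma$, comparison with $u_S$ gives $\lambda\|b-u_S\|_2^2\le r\sigma^2$. Hence

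$$
\|b-u_S\|_1\le\sigma\sqrt{Mr/\lambda_0}.
$$

For small $\sigma$, Proposition 1(ii) therefore covers every deterministic rule that mixes $k$ of these committees.

The second stage of HECA needs a separate qualification. Let $R_T$ be its average regret against its own $M$ committees, and let $B_1$ be its initial estimate of the maximal committee loss. When no committee loss exceeds $B_1$, Theorems 1 and 2 of Su (2021) imply $R_T\le3B_1\sqrt{(\ln M)/T}$. This bound does not hold.

**Proposition 2.** *Let $M=2$. Fix the window lengths and a finite grid of positive penalties. For either version of HECA, there is $B_1>0$ such that, for every sufficiently large $T$, some data with all committee losses at most $B_1$ give $R_T\ge B_1/20$.*

The original proof replaces the inverse learning rate $1/\eta_t$ by $1/\eta_T$ in front of differences of divergences that can be negative. Orabona and Pál (2018) show that mirror descent with decreasing learning rates can have linear regret. Our example shows that this known failure survives the committee stage. A constant learning rate repairs it when a bound on the errors is known, by the result of Kivinen and Warmuth (1999) quoted in Section A.2. None of our results relies on the two affected theorems.

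## 5 Conclusion

For deterministic rules based on past data, the $M$ committees of HECA are exactly as many as no-regret forecasting requires. If a loss ratio tending to one is enough, about $\log_2M$ committees are necessary and sufficient against the best expert, and about $2\log_2M$ against the best committee. A single committee has worst-case ratios $\sum_{i\le M}1/(2i-1)$ and $M$.

We have not determined the ratio against the best committee between its two thresholds. It would also be interesting to know which restrictions on the data allow a single committee to have no regret.

## Appendix A Technical proofs

We use three elementary facts. First,

$$
\sum_u\mu(u)\|u\|_\mu^2=\operatorname{tr}(Q_\mu^+Q_\mu)\le M.\tag{A.1}
$$

Second, if the support of $\mu$ is linearly independent and $w=\sum_ua_uu$ over that support, the Cauchy–Schwarz inequality and its equality case give

$$
\|w\|_\mu^2=\sum_ua_u^2/\mu(u).\tag{A.2}
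$$

Third, let $\mathcal V_k\equiv\{tw:t\ge0,\ w\in\mathcal W_k\}$. Optimizing over $t$ yields

$$
\frac1{\inf_{w\in\mathcal W_k}\|w\|_\mu^2}=\sup_{v\in\mathcal V_k}\big\{2\cdot\mathbf 1^\top v-\|v\|_\mu^2\big\}.\tag{A.3}
$$

A vector lies in $\mathcal V_k$ exactly when all its entries are subset sums of some common *generators* $g_1,\dots,g_k\ge0$. We write $V(g)$ for the set of these subset sums, including zero.

### A.1 Proof of Proposition 1

Let $\rho^*$ be the right side of (1). Taking $z=\mathbf 1$ shows that $\rho^*\ge1$, and (A.1) shows that $\rho^*\le M$. It suffices to prove (i) and (ii) with $\rho^*$ in place of $\rho_{\mathcal U}(M,k)$, since together they imply (1).

(i) The matrix $Q_{\mu_t}$ is positive definite and $\mathcal W_k$ is compact, so $w_t$ exists. It satisfies $(w_t^\top z_t)^2\le\rho^*z_t^\top Q_{\mu_t}z_t$. In round $t$, the total unnormalized weight is multiplied by $1-\varepsilon z_t^\top Q_{\mu_t}z_t$. Since $1-\varepsilon x\ge(1-\varepsilon)^x$ on $[0,1]$,

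$$
(1-\varepsilon)^{L_T(\mathcal U)}\le|\mathcal U|\exp\Big\{-\varepsilon\sum_{t=1}^Tz_t^\top Q_{\mu_t}z_t\Big\}.
$$

Take logarithms and use $-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$.

(ii) Choose $\mu$ such that $\|w\|_\mu^2>\rho$ for every $w\in\mathcal W_k$. The function

$$
w\mapsto\max_{\|z\|_\infty\le1}\big\{(w^\top z)^2-\rho z^\top Q_\mu z\big\}
$$

is continuous and positive on $\mathcal W_k$. Let $3\delta$ be its minimum. Given $w_t$, take $w\in\mathcal W_k$ with $\|w-w_t\|_1\le\delta$. Set $y_t=0$ and $z_t=\sigma z$, where $z$ is a maximizer for $w$. Then

$$
(w_t^\top z_t)^2\ge(w^\top z_t)^2-2\delta\sigma^2\ge\rho z_t^\top Q_\mu z_t+\delta\sigma^2 .
$$

Sum over $t$ and use $\sum_{t\le T}z_t^\top Q_\mu z_t\ge L_T(\mathcal U)$. The rule is deterministic, so this sequence can be fixed in advance. ∎

### A.2 Proof of Theorem 1

Let $O_M\equiv\sum_{i\le M}1/(2i-1)$. For a distribution $p$ on the experts, (A.2) gives $\|u_S\|_p^2=|S|^{-2}\sum_{i\in S}1/p_i$. If $1/p_i=(2i-1)O_M$, this is at least $O_M$, because any $c$ distinct positive odd integers sum to at least $c^2$.

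Conversely, let $p_1\ge\dots\ge p_n$ be the positive entries of any $p$, and put $\rho=\min_S\|u_S\|_p^2$. With $b_i=\rho(2i-1)$, all partial sums of $1/p_i-b_i$ are nonnegative. Convexity of $1/x$ gives $1/b_i\ge p_i+p_i^2(1/p_i-b_i)$. Since $p_i^2$ is nonincreasing, summation by parts yields

$$
\frac{O_M}{\rho}\ge\sum_{i=1}^n\frac1{b_i}\ge1+\sum_{i=1}^np_i^2\Big(\frac1{p_i}-b_i\Big)\ge1 .
$$

Thus $\rho_{\mathcal E}(M,1)=O_M$. The identity $\rho_{\mathcal C}(M,1)=M$ follows from (A.1) and the lower bound in (2), which is proved independently in Section A.4.

If $k<M$, then $\mathcal W_k$ is a finite union of polytopes of dimension at most $M-2$. Some strictly positive $p\in\triangle^M$ therefore lies outside it. The function $\|w\|_p^2=1+\sum_i(w_i-p_i)^2/p_i$ has minimum greater than one on $\mathcal W_k$. Hence $\rho_{\mathcal C}\ge\rho_{\mathcal E}>1$, and Proposition 1(ii) with $\rho=1$ gives linear regret.

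If $k\ge M$, then $\mathcal W_k=\triangle^M$. Indeed, after sorting $w_1\ge\dots\ge w_M\ge w_{M+1}\equiv0$,

$$
w=\sum_{c=1}^Mc\,(w_c-w_{c+1})\,u_{\{1,\dots,c\}} .
$$

If $\exp(-\eta\cdot\text{loss})$ is concave in the forecast, the exponentially weighted average of $n$ forecasts with constant rate $\eta$ has regret at most $(\ln n)/\eta$ (Kivinen and Warmuth, 1999; Cesa-Bianchi and Lugosi, 2006, Section 3.3). Since $e^{-x^2/2}$ is concave on $[-1,1]$, regret $2\ln|\mathcal U|$ is attainable. ∎

### A.3 Proof of Theorem 2

For a closed set $V\subseteq[0,\infty)$ containing zero, and for $x>0$, let

$$
\gamma_V(x)\equiv\max_{v\in V}\Big\{\frac{2v}x-\frac{v^2}{x^2}\Big\}=1-\frac{\operatorname{dist}(x,V)^2}{x^2}\in[0,1].
$$

By (1), (A.2), and (A.3),

$$
\frac1{\rho_{\mathcal E}(M,k)}=\inf_{p\in\triangle^M}\ \sup_{g_1,\dots,g_k\ge0}\ \sum_{i:\,p_i>0}p_i\,\gamma_{V(g)}(p_i).\tag{A.4}
$$

A *gap* of $V$ is an interval $(a,b)$ between consecutive points of $V$, with $a>0$. Its *relative half-width* is $\tau=(b-a)/(b+a)$. Substituting $\zeta=a/x$ on its left half and $\zeta=b/x$ on its right half gives

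$$
\int_a^b\gamma_V\frac{dx}x=\int_{1-\tau}^{1+\tau}(2-\zeta)\,d\zeta=2\tau,\qquad
\int_a^b(1-\gamma_V)\frac{dx}x=\Phi(\tau),\tag{A.5}
$$

where $\Phi(\tau)\equiv\ln\frac{1+\tau}{1-\tau}-2\tau$. The function $\Phi$ is convex on $[0,1)$, with $\Phi'(\tau)=2\tau^2/(1-\tau^2)$. Define

$$
\Lambda(h)\equiv\sum_I\Phi(\tau_I(h))\ \text{ for }h>\ln2,\qquad\Lambda(h)\equiv0\ \text{ for }h\le\ln2 .
$$

**Properties of $\Lambda$ and $F$.** Fix $h>\ln2$. Write $\theta=1-2e^{-h}$, $\tau_I=\tau_I(h)$, and $c_I=\tau_I\Phi'(\tau_I)$. For nonempty $I$, put $m=\sum_{i\in I}2^{i-1}$. The denominator of $\tau_I$ is at least $1+2(e^h-1)m\ge e^h(2m+1)/2$. Hence

$$
\tau_I\le\frac{\theta(1-\theta)}{2m+1}\le\frac1{12}.
$$

The sets with $\max I=n$ correspond to $2^{n-1}\le m<2^n$. By convexity, the sum of $(2m+1)^{-3}$ over this range is at most $\frac12\int_{2^n}^{2^{n+1}}x^{-3}dx=\frac3{16}4^{-n}$. Since $2\cdot\frac{144}{143}\cdot\frac3{16}<\frac25$,

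$$
\sum_{I:\,\max I=n}c_I\le\frac25\,\theta^3(1-\theta)^3\,4^{-n}.\tag{A.6}
$$

We will use $\sum_{n\ge1}4^{-n}=\frac13$, $\sum_{n\ge1}n4^{-n}=\frac49$, and $\sum_{n\ge1}n^24^{-n}=\frac{20}{27}$.

The term of $\Lambda$ with $I=\emptyset$ is

$$
\varphi(h)\equiv\Phi(\theta)=\ln(e^h-1)-2+4e^{-h},\qquad\varphi'(h)=\frac{2\theta^2}{1+\theta}.
$$

As $\Phi(\tau_I)\le c_I$, (A.6) shows that $\Lambda$ is continuous and that $\Lambda(h)=h-2+o(1)$ as $h\to\infty$. Also, $-2n\le(\ln\tau_I)'\le1/\theta$ when $\max I=n$. We may therefore differentiate term by term, obtaining $\Lambda'(h)\ge\theta^2-\frac25\cdot\frac89\theta^3>0$. So $\Lambda$ is nondecreasing.

For $h\ge\ln2$, let $K_h$ consist of all convergent subset sums of the numbers $e^{ih}-e^{(i-1)h}$, $i\in\mathbb Z$. It is invariant under multiplication by $e^h$, and $K_{\ln2}=[0,\infty)$. For $h>\ln2$, it is a closed Cantor-type set of measure zero. Its gaps are

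$$
e^{jh}\Big[\sum_{i\in I}\big(e^{ih}-e^{(i-1)h}\big)+\big(e^{-h},\,1-e^{-h}\big)\Big],\qquad j\in\mathbb Z,\quad I\subset\mathbb N\text{ finite}.
$$

Each $I$ gives one orbit of gaps, with relative half-width $\tau_I$. By (A.5), $h=2\sum_I\tau_I+\Lambda(h)$ for $h>\ln 2$. Consequently,

$$
\frac1h\int_1^{e^h}\gamma_{K_h}\frac{dx}x=1-\frac{\Lambda(h)}h=\frac1{F(h)}\qquad(h\ge\ln2).\tag{A.7}
$$

The stated properties of $F$ follow.

**Two bounds for subset sums.**

**Lemma 1.** *If $V=V(g_1,\dots,g_k)$, then $\int_0^\infty\gamma_V\,dx/x\le2k$.*

*Proof.* We may assume $0<g_1\le\dots\le g_k$. Let $s_j=g_1+\dots+g_j$. The intervals $(0,s_1)$ and $(s_k,\infty)$ contribute $1/2$ and $3/2$. For $j\ge2$, the interval $[s_{j-1},s_j]$ contributes at most $\ln2$ if $g_j\le s_{j-1}$. Otherwise $(s_{j-1},g_j)$ is a gap. With $t=s_{j-1}/g_j<1$, the contribution is then at most $2(1-t)/(1+t)+\ln(1+t)\le2$. ∎

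**Lemma 2.** *If $V=V(g_1,\dots,g_k)$, $0<a<b$, and $N=k+2$, then*

$$
\int_a^b(1-\gamma_V)\frac{dx}x\ge N\,\Lambda\!\left(\frac{\ln(b/a)-\ln N}{N}\right).
$$

*Proof.* We identify a family of gaps and compare it with the gaps of a geometric progression. Departing from a geometric progression may shrink the secondary gaps, but we show that it costs at least as much in the primary ones.

*Step 1: A family of gaps.* Add $a$ and $b$ to the generators, and delete those that are zero or exceed $b$. This cannot decrease $\gamma_V$ on $[a,b]$. Sort the generators in nondecreasing order, with partial sums $s_j$. Let $g_{j_0}=a$, and let $g_{j_1}=b$ be the last generator. Then $j_1\le N$ and $s_{j_1}/s_{j_0}\ge b/(Na)$.

Among the $N$ indices $j_0,\dots,j_0+N-1$, call $j$ *regular* if $j_0<j\le j_1$ and $g_j\ge s_{j-1}$. Set $h_j=\ln(s_j/s_{j-1})$ for regular $j$, and $h_j=\ln2$ otherwise. Extend both $h_j$ and regularity with period $N$. Sums over $j$ below run over one period.

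Every $h_j$ is at least $\ln2$, and their mean $h$ satisfies $Nh\ge\ln(b/a)-\ln N$. Since $\Lambda$ is nondecreasing, it suffices to bound the integral below by $N\Lambda(h)$. We may assume $h>\ln2$.

Put $\theta_j=1-2e^{-h_j}$. For regular $j$, the interval $(s_{j-1},g_j)\subset[a,b]$ is empty or is a gap of relative half-width $\theta_j$. We call these gaps *primary*. For irregular $j$, we have $\theta_j=0$.

For nonempty $I$ with $\max I=n$, call $(j,I)$ *admissible* if $j,j+1,\dots,j+n+1$ are all regular. These indices cannot wrap around the period, because $j_0$ is irregular. Let $x=\sum_{i\in I}g_{j+i}$. Then $x+(s_{j-1},g_j)$ lies in $[a,b]$, and its endpoints belong to $V$. It contains no subset sum, for the following reasons.

- A subset using an index above $j+n$ has sum at least $g_{j+n+1}\ge s_{j+n}\ge x+g_j$.
- For any other subset, consider the largest index $m\in(j,j+n]$ at which it differs from $j+I$. Since $g_m\ge s_{m-1}$, its sum is at least $x+g_j$ if it contains $m$, and at most $x$ otherwise.
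- If there is no such $m$, its sum is at least $x+g_j$ or at most $x+s_{j-1}$, according to whether it contains $j$.

This *secondary* gap has relative half-width

$$
t_{j,I}=\frac{g_j-s_{j-1}}{s_j+2x}=\frac{\theta_j}{1+2\sum_{i\in I}e^{h_{j+1}+\dots+h_{j+i}}(1-e^{-h_{j+i}})} .
$$

Set $t_{j,I}=0$ for pairs that are not admissible.

All the nonempty gaps just listed are distinct. To see this, expand a point of such a gap greedily, from the largest generator down. Then $j$ is the smallest index skipped, and $j+I$ is the set of larger indices taken, with $I=\emptyset$ for a primary gap. By (A.5),

$$
\int_a^b(1-\gamma_V)\frac{dx}x\ge\sum_j\varphi(h_j)+\sum_{I\ne\emptyset}\sum_j\Phi(t_{j,I}).\tag{A.8}
$$

From now on, $\theta$, $\tau_I$, and $c_I$ refer to the mean $h$. Put

$$
d_j=h_j-h,\qquad\psi(d)=\min\{d^2,|d|\},\qquad\psi_j=\psi(d_j),\qquad\Psi=\sum_j\psi_j .
$$

Let $\nu$ be the number of irregular indices in a period. Note that $\sum_jd_j=0$.

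*Step 2: Primary gaps.* The function $\vartheta\mapsto2\vartheta^2/(1+\vartheta)$ is convex. Its difference quotient between $\theta$ and any other $\vartheta\ge0$ is therefore at least $2\theta/(1+\theta)$. Moreover, $1-2e^{-(h+d)}-\theta=(1-\theta)(1-e^{-d})$. Integrating $\varphi'$ gives

$$
\varphi(h_j)-\varphi(h)-\varphi'(h)d_j\ge\frac{2\theta(1-\theta)}{1+\theta}\big(d_j-1+e^{-d_j}\big).
$$

The right side is at least $\theta(1-\theta)\psi_j/4$, since $d-1+e^{-d}\ge\psi(d)/3$ for all real $d$.

If $j$ is irregular, then $d_j=\ln(1-\theta)\le-\theta$ and $d_j-1+e^{-d_j}\ge d_j^2/2$. The right side then exceeds $\theta(1-\theta)\psi_j/4$ by at least

$$
\theta^3(1-\theta)\Big(\frac1{1+\theta}-\frac14\Big)\ge\frac59\,\theta^3(1-\theta)^2 .
$$

The last inequality is equivalent to $20\theta^2-9\theta+7\ge0$, which always holds. Summing over $j$, we obtain

$$
\sum_j\varphi(h_j)\ge N\varphi(h)+\frac14\,\theta(1-\theta)\Psi+\frac59\,\theta^3(1-\theta)^2\nu .\tag{A.9}
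$$

*Step 3: Secondary gaps.* Fix a nonempty $I$ with $\max I=n$. Let $(\alpha_i)_{i\in\{0\}\cup I}$ be the probability vector proportional to $1$ at $i=0$ and to $2e^{ih}(1-e^{-h})$ at $i\in I$. For a given $j$, put $Z_0=0$ and

$$
Z_i=d_{j+1}+\dots+d_{j+i}+\frac{d_{j+i}}{e^h-1},\qquad
\ell_j=\frac{1-\theta}{\theta}\,d_j-\sum_{i\in I}\alpha_iZ_i,
$$

$$
D=\sum_{i=1}^n|d_{j+i}|,\qquad P_j=\sum_{i=1}^n\psi_{j+i}.
$$

The form $\ell_j$ is linear in $d_j,\dots,d_{j+n}$, with coefficients that do not depend on $j$. Periodicity thus gives $\sum_j\ell_j=0$ and $\sum_jP_j=n\Psi$. Each $Z_i$ has coefficients in $[0,2]$, so the numbers $Z_i$, including $Z_0$, lie in an interval of length $2D$. We also have $\psi(D)\le nP_j$. This follows from Cauchy–Schwarz if all $|d_{j+i}|\le1$, and from $D\le n\max_i|d_{j+i}|$ otherwise.

Suppose first that $(j,I)$ is admissible. Then $t_{j,I}/\tau_I=(1+A)e^Y$, where

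$$
A=\frac{\theta_j-\theta}{\theta}\ge-1,\qquad e^{-Y}=\alpha_0+\sum_{i\in I}\alpha_i\,e^{d_{j+1}+\dots+d_{j+i}}\,\frac{1-e^{-h_{j+i}}}{1-e^{-h}} .
$$

On $[\ln2,\infty)$, the function $1-2e^{-x}$ has first derivative in $(0,1]$ and second derivative in $[-1,0)$. Hence

$$
A\ge\frac{(1-\theta)d_j-\psi_j}{\theta},\qquad|A|\le\frac{\min\{1,|d_j|\}}{\theta}.
$$

On the same interval, $\ln(1-e^{-x})$ is concave, with derivative $1/(e^x-1)\le1$. Hence $|Y|\le2D$ and $e^{-Y}\le\sum_i\alpha_ie^{Z_i}$. For a random variable $Z$ with range of length $s$, Hoeffding's lemma and the trivial bound give $\ln\mathbb Ee^Z\le\mathbb EZ+\min\{s^2/8,s\}$. It follows that

$$
Y\ge-\sum_i\alpha_iZ_i-2\psi(D)\ge-\sum_i\alpha_iZ_i-2nP_j .
$$

Finally, $\min\{1,|d|\}\,|d'|\le\psi(d)/2+\psi(d')$ for all $d,d'$, so $|AY|\le(n\psi_j+2P_j)/\theta$. Since $(1+A)e^Y\ge1+A+Y+AY$, we conclude that

$$
\frac{t_{j,I}}{\tau_I}-1\ge\ell_j-\frac{1+n}{\theta}\psi_j-\Big(\frac2\theta+2n\Big)P_j .\tag{A.10}
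$$

Suppose next that $(j,I)$ is not admissible. We have $|\ell_j|\le|d_j|/\theta+2D$, and $|d|\le\theta/4+\psi(d)/\theta$ for all $d$. Therefore

$$
\frac{t_{j,I}}{\tau_I}-1=-1\ge\ell_j-\Big(\frac54+\frac{n\theta}2\Big)-\frac{\psi_j}{\theta^2}-\frac2\theta P_j .\tag{A.11}
$$

At most $(n+2)\nu$ indices $j$ in a period fall under the second case. Convexity gives $\Phi(t)\ge\Phi(\tau_I)+c_I(t/\tau_I-1)$. Summing (A.10) and (A.11) over $j$, we obtain

$$
\sum_j\Phi(t_{j,I})\ge N\Phi(\tau_I)-c_I\left[\Big(\frac1{\theta^2}+\frac{3n}\theta+2n^2\Big)\Psi+(n+2)\Big(\frac54+\frac{n\theta}2\Big)\nu\right].
$$

*Step 4: Comparison.* Sum the last inequality over nonempty $I$ and apply (A.6). Since $\theta(1-\theta)^2\le4/27$ and $\theta^2(1-\theta)^2\le1/16$, the coefficient of $\Psi$ in the total deficit is at most

$$
\frac25\theta(1-\theta)^3\Big(\frac13+\frac{4\theta}3+\frac{40\theta^2}{27}\Big)
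\le\frac25\Big(\frac13+\frac{16}{81}+\frac5{54}\Big)\theta(1-\theta)
=\frac{101}{405}\theta(1-\theta)<\frac14\theta(1-\theta).
$$

The coefficient of $\nu$ is at most

$$
\frac25\theta^3(1-\theta)^3\Big(\frac{25}{18}+\frac{22\theta}{27}\Big)\le\frac59\theta^3(1-\theta)^2 .
$$

The surplus in (A.9) covers both terms. The right side of (A.8) is thus at least $N\Lambda(h)$. ∎

**The asymptotic formula.** Take any sequence $k=k(M)$ and write $h_M=(\ln M)/k$. To prove uniformity, it suffices to consider subsequences along which $h_M$ converges in $[0,\infty]$.

*Lower bound on the ratio.* Let $m=\lceil\ln M\rceil$ and $H=\sum_{i=m}^M1/i\sim\ln M$. In (A.4), take $p_i=1/(iH)$ for $i\ge m$ and $p_i=0$ otherwise. For any generators $g$, put $V=H\cdot V(g)$.

The function $x\mapsto\gamma_V(e^x)$ is $4$-Lipschitz. Indeed, it is a maximum of functions $\max\{0,2\zeta-\zeta^2\}$ with $\zeta=ve^{-x}$, and $|2\zeta(1-\zeta)|\le4$ on $[0,2]$. Hence, uniformly in $g$,

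$$
\sum_ip_i\gamma_{V(g)}(p_i)=\frac1H\sum_{i=m}^M\frac{\gamma_V(1/i)}i=\frac1H\left[\int_{1/(M+1)}^{1/m}\gamma_V\frac{dx}x+O\Big(\frac1m\Big)\right].
$$

If $h_M\to\infty$, Lemma 1 bounds this by $(2k+o(1))/H\sim1/F(h_M)$. If $h_M\to h\in(0,\infty)$, then $k\sim(\ln M)/h$, and Lemma 2 bounds it by $1-\Lambda(h)/h+o(1)=1/F(h)+o(1)$. If $h_M\to0$, the bound $\rho_{\mathcal E}\ge1$ suffices.

*Upper bound on the ratio.* Let $\varepsilon=(\ln M)^{-2}$ and $h'=\max\{\ln2,\ k^{-1}\ln(2M/\varepsilon^2)\}$. Draw $\xi$ uniformly from $[0,h')$ and put $K=e^\xi K_{h'}$. By (A.7), $\mathbb E\gamma_K(x)=1/F(h')$ for every $x>0$.

The generators of $K$ form a geometric progression with ratio $e^{h'}\ge2$. At most $k$ of them lie in $[\varepsilon^2/M,2)$. Let $V$ be the set of subset sums of those generators.

For $x\in[\varepsilon/M,1]$, some nearest point of $K$ is less than $2x$, because $0\in K$. That point uses no generator of size $2$ or more. Dropping its generators below $\varepsilon^2/M$ lowers it by at most $2\varepsilon^2/M\le2\varepsilon x$. Thus $\gamma_V(x)\ge\gamma_K(x)-4\varepsilon$.

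For any $p$, the entries below $\varepsilon/M$ have total mass at most $\varepsilon$. Some value of $\xi$ therefore gives

$$
\sum_{i:\,p_i>0}p_i\gamma_V(p_i)\ge\frac1{F(h')}-5\varepsilon .
$$

Now $F(h')=O(\ln M)$, so $\varepsilon F(h')\to0$. Also $F(h')=F((1+o(1))h_M)\sim F(h_M)$ by the properties of $F$. Equation (A.4) completes the proof. ∎

### A.4 Proof of Theorem 3

Write $q=2^k-1$. A vector in $\mathcal V_k$ has at most $q$ distinct positive entries.

**Lower bound in (2).** Let $\mu$ be uniform on the committees $\{1,\dots,j\}$, $j=1,\dots,M$. For $w\in\mathcal W_k$, put $w_{M+1}=0$ and $a_j=j(w_j-w_{j+1})$. By (A.2), $\|w\|_\mu^2=M\sum_ja_j^2$.

Let $w_j^*=\max_{i\ge j}w_i$, and call $j$ a *drop* if $w_j^*>w_{j+1}^*$. There are at most $q$ drops. At a drop, $w_j=w_j^*$ and $w_{j+1}\le w_{j+1}^*$. Hence

$$
\sum_{\text{drops}}a_j\ge\sum_{j=1}^Mj(w_j^*-w_{j+1}^*)=\sum_{j=1}^Mw_j^*\ge1 .
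$$

Cauchy–Schwarz gives $\sum_ja_j^2\ge1/q$, as required.

**Upper bound in (2).** We use Maurey's sampling argument (Pisier, 1981), with probabilities tilted so that the sampled vector is a multiple of an integer vector.

Fix $\mu$ and $J$. Partition the committees into at most $J$ classes, within each of which sizes differ by a factor of at most $M^{1/J}$. For a class $G$ with $\pi_G\equiv\mu(G)>0$, define $D_G$ and $s$ by

$$
D_G=\sum_{S\in G}\mu(S)\|u_S\|_\mu^2,\qquad\frac1s=\sum_{S\in G}\frac{\mu(S)}{\pi_G|S|},
$$

where the sums are over the support of $\mu$. Draw $S\in G$ with probability $s\mu(S)/(\pi_G|S|)$, and put $X=\mathbf 1_S/s$. Then $\mathbb EX=\sum_{S\in G}\mu(S)u_S/\pi_G$. Thus $\mathbf 1^\top\mathbb EX=1$, and Jensen's inequality gives $\|\mathbb EX\|_\mu^2\le1/\pi_G$. Since $|S|/s\le M^{1/J}$, we also have $\mathbb E\|X\|_\mu^2\le M^{1/J}D_G/\pi_G$.

The mean $\bar X$ of $q$ independent copies satisfies

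$$
\mathbb E\|\bar X\|_\mu^2\le\kappa_G\equiv\frac{1+M^{1/J}D_G/q}{\pi_G}.
$$

The entries of $qs\bar X$ are integers between $0$ and $2^k-1$. Binary expansion shows that $\bar X\in\mathcal V_k$. Taking $v=\bar X/\kappa_G$ in (A.3) and averaging gives $\inf_{\mathcal W_k}\|w\|_\mu^2\le\kappa_G$. Finally, (A.1) yields

$$
\min_G\kappa_G\le\sum_G\pi_G\kappa_G\le J+M^{1+1/J}/q .
$$

**Parts (i)–(iii).** For (i), choose $J$ with $J/\ln M\to\infty$ and $J=o(M/q)$. For (ii), take $J=\lfloor1/\delta\rfloor+1$. For (iii), take $J=1$.

**Part (iv).** We use two groups of experts that need generators of different sizes. Let

$$
n=\lfloor M/2\rfloor,\qquad M'=\lfloor M/(\ln M)^2\rfloor,\qquad k'=\lfloor(1-\delta/2)\log_2M\rfloor .
$$

By Theorem 2 and (A.4), there is $c>0$ such that, for all large $M$, some distribution $p$ on $M'$ experts satisfies

$$
\sum_ip_i\gamma_{V(g)}(p_i)\le1-c\quad\text{for every choice of }k'\text{ generators}.\tag{A.12}
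$$

Sums involving $p_i$ run over the support of $p$. Place these $M'$ experts outside $\{1,\dots,n\}$. Let $\mu$ give mass $p_i/2$ to their singletons, and mass $1/(2n)$ to each committee $\{1,\dots,j\}$ with $j\le n$.

Suppose that $\rho_{\mathcal C}(M,k)\to1$ along a subsequence. For $v\in\mathcal V_k$, put $a_j=j(v_j-v_{j+1})$ for $j<n$, and $a_n=nv_n$. By (A.2), (A.3), and completion of squares, some $v\in\mathcal V_k$ satisfies

$$
2n\sum_{j=1}^n\Big(a_j-\frac1{2n}\Big)^2+\sum_i\frac{(v_i-p_i/2)^2}{p_i/2}=o(1).\tag{A.13}
$$

In particular, $\sum_j|a_j-1/(2n)|=o(1)$ and $\sum_ja_j^2=O(1/n)$. Let $j_0=\lceil n/2\rceil$. Uniformly for $j_0\le j\le n$,

$$
v_j=\sum_{m=j}^n\frac{a_m}m=\frac1{2n}\sum_{m=j}^n\frac1m+o(1/n).
$$

Thus $v_j\le1/n$ on this range, and $v_{j_0}\sim(\ln2)/(2n)$.

Suppose that $v_{j_0},\dots,v_n$ take $q'$ distinct positive values. Applying the drop argument to this sequence followed by zero gives

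$$
v_{j_0}\le\sum_{\text{drops}}\frac{a_j}j\le\frac2n\Big(q'\sum_ja_j^2\Big)^{1/2}.
$$

Hence $q'$ is at least a constant multiple of $n$. These values are subset sums of generators of size at most $1/n$, so there are at least $\log_2M-O(1)$ such generators. For large $M$, at most $k'$ generators exceed $1/n$.

By (A.13), $\sum_i(2v_i-2v_i^2/p_i)=1/2-o(1)$. Deleting the generators of size at most $1/n$ lowers each $v_i$ by at most $k/n$. It therefore lowers this sum by at most $2M'k/n=o(1)$. After the deletion, however, (A.12) applied to twice the remaining generators bounds the sum by $(1-c)/2$. This is a contradiction. ∎

### A.5 Proof of Proposition 2

Let $r$ be the estimation window and $\lambda_0$ the smallest penalty. Choose $\sigma\in(0,1/2]$ with $2r\sigma^2\le\lambda_0/10$, and set $B_1=4\sigma^2$. Let $z_t=(\sigma,-\sigma)^\top$ for $t\le T/3$, including the initial estimation sample. Let $z_t=(0,2\sigma)^\top$ afterward.

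No committee loss exceeds $B_1$, so HECA's learning rate is $\eta/\sqrt t$ for a constant $\eta>0$. Write $\ell_{t,c}$ and $\pi_{t,c}$ for the loss and the weight of the committee of size $c$. With lag $l\in\{1,2\}$, HECA's update gives

$$
\ln\frac{\pi_{t,2}}{\pi_{t,1}}=\sum_{1\le s<t,\ s\equiv t\ (\mathrm{mod}\ l)}\frac{\eta}{\sqrt s}\,(\ell_{s,1}-\ell_{s,2}).
$$

In the first phase, $\ell_{t,1}=\sigma^2$. Equal weights minimize both terms of the objective for the committee of size two, so $\ell_{t,2}=0$.

In all but at most $r+l$ rounds of the second phase, the estimation window lies within that phase. The committee of size one then selects expert 1, and $\ell_{t,1}=0$. The other committee gives expert 2 the weight $b$ that minimizes $4r\sigma^2b^2+2\lambda(b-1/2)^2$. Whichever $\lambda$ is selected,

$$
\ell_{t,2}=\frac{\sigma^2}{(1+2r\sigma^2/\lambda)^2}\in[0.82\sigma^2,\sigma^2].
$$

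Uniformly for $T/3<t\le T$, it follows that

$$
\ln\frac{\pi_{t,2}}{\pi_{t,1}}\ge\frac{2\eta\sigma^2}{l}\Big(\frac2{\sqrt3}-1\Big)\sqrt T-O(1)\to\infty .
$$

HECA thus follows the committee of size two throughout the second phase, and its total loss is at least $(0.82\cdot\frac23-o(1))\sigma^2T$. The committee of size one loses $\sigma^2T/3+O(1)$. For large $T$, we obtain $R_T\ge\sigma^2/5=B_1/20$. ∎
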